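# Lineage reconstruction from few barcodes in an expanding tissue

Claude

*Autonomous unpublished manuscript*

A single round of clonal barcoding can encode a differentiation tree in the fluctuations of clone sizes. Here we ask how many barcodes it takes to read that tree. We study binary trees on which sister cells choose fates independently, offspring numbers have bounded moments, and the population grows along every branch. For a tree of any shape with n terminal cell types, O(log n) barcodes suffice. For balanced trees with one offspring law and even splitting, we prove three further results. First, any given clade is recovered with an error probability that decays exponentially in the number of barcodes, whatever the size of the tree. Second, under a mild aperiodicity condition, recovery of the whole tree has a sharp threshold at (ln n)/J barcodes. The constant J is explicit, and a polynomial-time method attains it when the parameters are known. Third, joining by largest normalized covariance loses a fixed fraction of sister pairs whenever the number of barcodes tends to infinity more slowly than an explicit power of n.

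clonal barcodes | branching processes | sample complexity

**Significance.** Barcoding experiments are limited by the number of founder cells that can be labeled. In a growing tissue, later fate decisions leave ever weaker fluctuations, which suggests that deep hierarchies need very many barcodes. We show in a branching model that this cost can be avoided. The noise in a comparison of two related cell types shrinks along with the signal, provided that the comparison uses differences of barcode counts.

---

Cell types with a common progenitor inherit the same accidents of clonal expansion. Weinreb and Klein (1) turned this observation into a reconstruction method, CLiNC, which repeatedly merges the two cell types with the largest normalized covariance of barcode counts. They proved that the exact covariances give the correct tree when sister cells choose fates independently. In simulations with up to 24 cell types, the required number of barcodes depended on the size of the tree, and 1,000 always sufficed. It is not known how much of this requirement belongs to the method and how much to the data.

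The corresponding question is well studied in phylogenetics. There, logarithmically many characters can suffice when branch lengths lie in a suitable fixed interval (2–4). For balanced Gaussian trees in the Kesten–Stigum regime, O(log² n) samples suffice (5). Guarantees also exist for barcodes that keep mutating during development (6, 7). Static barcodes fall outside these settings. A decision made when a clone has μ cells contributes a branch of length about 1/μ, so the shortest branches are exponentially small in the depth. General guarantees, which scale with the inverse square of the shortest branch (8), become very weak.

Here we show that this shrinkage helps reconstruction. Related cell types have nearly identical barcode profiles, and unrelated types rarely resemble each other so closely by chance. We first obtain a logarithmic bound for all tree shapes. For balanced trees we then show that a fixed number of barcodes recovers most clades, and we locate the threshold for recovering all of them. Finally, we quantify the cost of using covariances.

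Several ingredients are borrowed. Squared frequency differences and the square-root transform are classical measures of genetic drift (9, 10). Our first joining rule uses the four-point condition (11), and our distance estimates are medians of means (12). The matching step and its determinant bound follow work on planted matchings (13). The lower bound uses the tilting argument of ref. 14.

## Results

**Generative Model.** We use the model of ref. 1 with independent sister fates, and we add incomplete capture. Let T be a rooted binary tree with n leaves. Each of k barcodes starts in one cell at the root, and barcodes evolve independently. A cell at an internal node v has a random number $N_v$ of daughters. Each daughter independently enters one of the two child nodes, with fixed probabilities. A cell at leaf i is recorded with probability $\rho_i$.

For one barcode, $X_v$ denotes the number of cells at an internal node v, or the number of recorded cells at a leaf v. Only the leaf counts are observed. Put $\mu_v=\mathbb E X_v$ and $Y_v=X_v/\mu_v$. A *clade* is the set of leaves below an internal node.

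The model is **expanding**, with constants $\lambda>1$, $B$ and $\rho>0$, if:

- each cell sends on average at least λ daughters to each child node;
- $\mathbb E N_v^4\le B$ at every internal node;
- $\rho_i\ge\rho$ at every leaf.

The model is **uniform** if T is balanced with $n=2^d$ leaves, daughters split evenly, all $\rho_i=\rho>0$, and all $N_v$ have the law of one variable N with mean $m>2$ and all moments finite. We then put $\lambda=m/2$ and $F=\mathbb E[N(N-1)]$. The simulations in ref. 1 use even splitting and Poisson offspring with $m=3$.

Complete proofs are in the *SI Appendix*.

**Reconstruction for Any Tree Shape.** Consider the distance $D_{ij}=\mathbb E(Y_i-Y_j)^2$. It is a linear combination of normalized covariances, but it is much easier to estimate than any one of them. If i and j separate at node u, both the mean and the standard deviation of $(Y_i-Y_j)^2$ are $O(1/\mu_u)$, and the mean has exactly that order. The relative error therefore does not grow with depth.

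**Theorem 1.** *In an expanding model of any shape, a polynomial-time procedure returns T with probability at least $1-\delta$ whenever $k\ge C\ln(n/\delta)$. The constant C and the procedure depend only on λ, B and ρ.*

**Most Clades from a Fixed Number of Barcodes.** The logarithm is needed only to make every clade correct at once.

**Theorem 2.** *In the uniform model there are constants $g$ and $c>0$, depending only on the law of N and on ρ, with the following property. Split the barcodes into groups of g. Let the distance between leaves i and j be the median, over groups, of the group average of $(X_i-X_j)^2$. For every depth d and every $k\ge g$, single-linkage clustering contains any given clade with probability at least $1-e^{-ck}$.*

No such statement holds for characters over a fixed finite alphabet. In that setting k characters carry O(kn) bits, whereas naming a fixed fraction of the sister pairs takes order $n\log n$ bits.

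**Threshold for Exact Reconstruction.** Let s be the probability that a barcode survives indefinitely along one path of the tree. Thus $1-s$ is the smallest root in [0,1] of $q=f((1+q)/2)$, where f is the generating function of N. Define

$$r=\min\Big\{m,\ 1+\frac{\rho F}{m}\Big\},\qquad \beta=\frac{2\sqrt r}{1+r},\qquad J=s\ln\frac1\beta .$$

We call the model *aperiodic* if $\rho<1$, or if N takes both values 0 and 1 with positive probability. This excludes divisibility constraints on the counts.

**Theorem 3.** *Fix the law of N, ρ and $\varepsilon\in(0,1)$ in the uniform model, and let $d\to\infty$.*

*(a) If $k\ge(1+\varepsilon)(\ln n)/J$, a polynomial-time procedure that uses these parameters returns T with probability tending to 1.*

*(b) If $k\le(1-\varepsilon)(\ln n)/J$, the model is aperiodic and the leaves are labeled uniformly at random, then every procedure returns T with probability tending to 0.*

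Part (b) also shows that the order $\ln n$ in Theorem 1 cannot be improved.

The limiting error is an exchange between cousins. Each surviving barcode multiplies its probability by about β, and there are order n places where it can occur. The minimum defining r reflects a competition between two locations. Cousins are hardest to separate at the leaves when capture is poor, and well above the leaves when capture is good.

Consequently, raising ρ beyond $m(m-1)/F$ does not lower the threshold. For Poisson offspring with mean 3, the threshold is about $11.9\ln n$ for every $\rho\ge2/3$, and about $200\ln n$ for $\rho=0.1$. As $\rho\to0$, the constant $1/J$ grows as $\rho^{-2}$.

**Cost of Joining by Covariance.** At depth t, the differences between competing covariances have order $\lambda^{-t}$. Their sampling errors have order $\lambda^{-t/2}/\sqrt k$, because fluctuations inherited from early decisions multiply those from late ones.

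**Theorem 4.** *In the uniform model, let $d\to\infty$ and $k\to\infty$ with $k=o(n^\gamma)$, where $\gamma=\log_2(m/2)$. There is $c>0$ such that, with probability tending to 1, repeatedly merging the pair with the largest empirical normalized covariance misses at least cn of the sister pairs of leaves.*

For $m=3$ the exponent is $\gamma\approx0.585$.

**Recipe for Data Analysis.** The procedure of Theorem 1 has four steps.

1) Split the barcodes into groups of a fixed size g. Within each group, divide the counts of each cell type by their mean (an all-zero profile stays zero). Add an artificial type 0 whose profile is zero.
2) For each pair of types, compute the mean squared difference in each group. Let $d_{ij}$ be the median over groups.
3) Start with single leaves as clusters, each with a representative leaf. Score two clusters with representatives i and j by
$$\max_{a,a'}\frac{d_{ij}+d_{aa'}}{d_{ia}+d_{ja'}},$$
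where $(a,a')$ runs over ordered pairs of distinct other representatives, including 0.
4) Merge the pair with the smallest score, and keep one of its representatives. Repeat until two clusters remain, then join them. Type 0 is never merged.

The procedure of Theorem 3 takes square roots of the counts and chooses all sister pairs at one level jointly, by minimum-cost matching.

## Discussion

In an expanding tissue, the weakness of late fluctuations does not limit what barcodes reveal. In the uniform model, a fixed number of barcodes resolves most of the tree, and logarithmically many resolve all of it. The polynomial cost of covariance joining comes from the choice of statistic.

These conclusions have limits. We assume one labeling time, independent sister fates and no cross-tree transitions. Theorems 2–4 concern the uniform model only. We have not optimized the constants in Theorems 1 and 2 or tested the procedures on data. Theorem 4 applies when the mean count per barcode and cell type greatly exceeds the number of barcodes, so it says nothing about sparse single-cell experiments.

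Growth is used throughout the proofs. The balanced case $m=2$ remains open. It would describe the partitioning of plasmids or mitochondria at steady copy number, an application suggested in ref. 1.

## Materials and Methods

We write $\|\cdot\|_p$ for the $L^p$ norm. Besides the Lyapunov central limit theorem, we use the following standard results (15–17).

**(S1)** For $p\ge2$, a sum of x independent copies of a centered variable ξ has $L^p$ norm at most $C_p\sqrt x\,\|\xi\|_p$ (Marcinkiewicz–Zygmund).

**(S2)** Consider a sum of x independent copies of a variable whose variance is bounded below and whose third absolute moment is bounded above. It lies in any given interval of length ℓ with probability $O((\ell+1)/\sqrt x)$ (Berry–Esseen).

**(S3)** Suppose a random vector in $\mathbb Z^M$ has finite variance and takes the value 0 and each coordinate unit vector with positive probability. The mass function of a sum of x independent copies differs from the matching Gaussian density by $o(x^{-M/2})$, uniformly (local limit theorem).

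**(S4)** For a nondeterministic Galton–Watson process with mean $\lambda>1$ and finite variance, $X_t/\lambda^t$ converges almost surely to a variable W. This limit is almost surely positive on survival and has a density on $(0,\infty)$.

**(S5)** If M independent events each have probability at least 3/4, more than half of them occur, except with probability at most $e^{-M/8}$ (Hoeffding).

## SI Appendix

Constants c and C may change between occurrences. They never depend on the tree or on k. For a vector y indexed by a group of g barcodes, $|y|_g$ is its root mean square.

### 1. Moments

**Lemma 1.** *In an expanding model, suppose the pth moments of the $N_v$ are uniformly bounded, where $p\ge2$ is a power of 2. Then $\|Y_v\|_p\le C$ for all v, and $\|Y_v-Y_u\|_p\le C\mu_u^{-1/2}$ whenever v lies below u.*

*Proof.* Let v be a child of u. Given $X_u$, the count $X_v$ is a sum of $X_u$ independent copies of a variable that is bounded by $N_u$ and has mean $\mu_v/\mu_u\ge\rho\lambda$. By (S1),
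$$\|Y_v-Y_u\|_p\le C\|Y_u\|_{p/2}^{1/2}\,\mu_u^{-1/2}.$$
Along internal nodes μ grows by a factor of at least λ per step, so these bounds sum geometrically. Induct on p, starting from $\|Y_u\|_1=1$. ∎

Put $\alpha_v=\mathbb E[N_v(N_v-1)]/(m_v^2\mu_v)$, where $m_v=\mathbb EN_v$. Since $m_v>2$, we have $\alpha_v\ge1/(2\mu_v)$. Classify ordered pairs of distinct recorded cells by the node of their last common ancestor cell. This gives the following form of the covariance formula of ref. 1:
$$\mathbb E[Y_iY_j]=\frac{\mathbf 1_{i=j}}{\mu_i}+\sum_{v\text{ above both }i\text{ and }j}\alpha_v .$$

Attach a leaf 0 above the root and set $Y_0=0$. Then D is the path metric in which the edge above an internal node v has length $\alpha_v$ and the edge above a leaf i has length $1/\mu_i$. If i and j separate at u, then
$$D_{ij}\ge c/\mu_u,\qquad \mathbb E(Y_i-Y_j)^4\le C/\mu_u^2. \tag{1}$$
The first bound uses an edge directly below u, and the second is Lemma 1. Both also hold for $j=0$, with u the root.

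### 2. Proof of Theorem 1

Let $S_i$ be the mean of $Y_i$ in one group. The normalized profile is $Y_i/S_i$, and for $i,j\neq0$,
$$\frac{Y_i}{S_i}-\frac{Y_j}{S_j}=\frac{Y_i-Y_j}{S_i}+\frac{Y_j(S_j-S_i)}{S_iS_j}.$$
As $g\to\infty$, Chebyshev's inequality and Eq. 1 give the following in probability, uniformly over trees and pairs:
$$S_i,S_j\to1,\qquad |Y_j|_g=O(1),\qquad \frac{|Y_i-Y_j|_g^2}{D_{ij}}\to1,\qquad \frac{(S_i-S_j)^2}{D_{ij}}\to0 .$$
The last quantity has mean $1/g$. For $j=0$ only the first term of the decomposition is present.

Hence, for any $\eta>0$, some fixed g makes the group estimate lie within a factor $1\pm\eta$ of $D_{ij}$ with probability at least 3/4. By (S5), all medians $d_{ij}$ have this accuracy, except with probability $(n+1)^2e^{-\lfloor k/g\rfloor/8}$.

Assume this accuracy. Suppose inductively that every current cluster is a leaf or a clade, and contract the clusters to leaves.

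If i and j represent sisters, the four-point condition gives $D_{ij}+D_{aa'}\le D_{ia}+D_{ja'}$ for all $a,a'$. Their score is at most $(1+\eta)/(1-\eta)$.

Otherwise, let them separate at u. One of them, say i, lies below a child x of u that has not been contracted. Choose a on the other side of x from i. Choose $a'$ below the sister of u, or $a'=0$ if u is the root. Then
$$D_{ij}+D_{aa'}=D_{ia}+D_{ja'}+2\alpha_x .$$
Growth along an edge is at most $B^{1/4}$, so $\alpha_x\ge c/\mu_u$ and $D_{ia}+D_{ja'}\le C/\mu_u$. The score is therefore at least $(1+c)(1-\eta)/(1+\eta)$.

For small enough η, the smallest score belongs to sisters. This completes the induction. ∎

### 3. Proof of Theorem 2

All leaves have the same mean, so we may work with Y. Write $D(t)$ for the distance between leaves that separate at depth t. Then $D(t)\le C\lambda^{-t}$ and $D(t-1)-D(t)=2(F/m^2)\lambda^{-t}$.

Fix a clade v of depth $t\ge1$, and put $\tau=(D(t)+D(t-1))/2$. Call a group *good* if $|Y_i-Y_j|_g^2$ is below τ for all pairs inside v, and above τ for all pairs with exactly one member inside v. If more than half of the groups are good, v is a single-linkage cluster. By (S5), it suffices to find g for which a group is good with probability at least 3/4.

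*A uniform approximation.* For a node u of depth $t_u$ and an integer $\ell\ge0$, define
$$\Omega(u,\ell)=\sum_{j>t_u+\ell}\ \max_{w\text{ below }u,\ \text{depth }j}|Y_w-Y_{\text{parent}(w)}|_g .$$
The *anchor* of a leaf below u is its ancestor at depth $t_u+\ell$, or the leaf itself if $t_u+\ell\ge d$. There are at most $2^\ell$ anchors, and every leaf is within $\Omega(u,\ell)$ of its anchor.

Choose a power of 2, p, with $\omega=2^{1/p}\lambda^{-1/2}<1$. Bound each maximum by the $\ell^p$ norm of its terms, and apply Lemma 1 and Jensen's inequality. For every g this gives
$$\mathbb E\,\Omega(u,\ell)\le C\lambda^{-t_u/2}\omega^\ell. \tag{2}$$

*Distant relatives.* Let $a_h$ be the ancestor h steps above v, for $1\le h\le t$. Fix an integer K with $\omega^K\le\lambda^{-1/2}/2$. By Eq. 2, $\mathbb E\,\Omega(a_h,Kh)\le C2^{-h}\lambda^{-t/2}$. So for some constant R, with probability at least 0.98, $\Omega(v,0)$ and all the $\Omega(a_h,Kh)$ are at most $R\lambda^{-t/2}$.

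On that event, all leaves that separate from v at $a_h$ satisfy the required bound, provided that
$$|Y_v-Y_x|_g>R'\lambda^{-t/2} \tag{3}$$
for each of their anchors x. Here $R'$ is a constant independent of g and h, and there are at most $2^{Kh}$ anchors.

By (S4), there are $c_0,\pi_0>0$ such that a barcode has $Y\ge c_0$ along the whole path to v with probability at least $2\pi_0$. For large g, at least $\pi_0g$ barcodes in the group have this property, with probability at least 0.99.

Let w be the ancestor $\lfloor h/2\rfloor$ steps above v, where $h\ge2$. Its depth $t_w$ is at least $h/2$. Condition on $X_w$ and $Y_x$. Then $\lambda^{t_w}Y_v$ is a sum of $X_w$ independent variables to which (S2) applies. If $Y_w\ge c_0$, it follows that
$$\mathbb P\big(|Y_v-Y_x|\le R'\sqrt{2/\pi_0}\,\lambda^{-t/2}\mid X_w,Y_x\big)\le C\big(\lambda^{(t_w-t)/2}+\lambda^{-t_w/2}\big)\le C\lambda^{-h/4}.$$

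Suppose $\pi_0g$ barcodes have $Y_w\ge c_0$ and Eq. 3 fails. Then at least $\pi_0g/2$ of them must fall in this interval. That event has probability at most $2^g(C\lambda^{-h/4})^{\pi_0g/2}$. This is at most $\lambda^{-\pi_0hg/16}$ for all $h>H$, where H is a constant independent of g. For large g,
$$\sum_{h>H}2^{Kh}\lambda^{-\pi_0hg/16}\le0.01 .$$

*Close relatives.* Put $a=a_{\min(H,t)}$ and fix $\eta>0$. By Eq. 2 and Lemma 1, we can choose a constant ℓ so that every leaf below a is within $\eta\lambda^{-t/2}$ of its anchor in $L^2$, and also in $|\cdot|_g$ with probability at least 0.95.

For large g, Chebyshev's inequality puts every distance between these boundedly many anchors within $\eta\lambda^{-t/2}$ of its $L^2$ value, with probability at least 0.95. On both events,
$$\big||Y_i-Y_j|_g-\sqrt{D_{ij}}\big|\le5\eta\lambda^{-t/2}$$
for all leaves i, j below a. Both $\sqrt{D(t)}$ and $\sqrt{D(t-1)}$ differ from $\sqrt\tau$ by at least $c\lambda^{-t/2}$, so a small η gives the required bounds.

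The failure probabilities sum to less than 1/4. ∎

### 4. Preliminaries for Theorem 3

We first show that extinction is essentially decided near the root. Given $x_0$ and η, call a barcode *large* at an internal node w if $X_w\ge x_0$, *absent* if $X_w=0$, and *intermediate* otherwise. Call w *typical* if at least $(s-\eta)k$ barcodes are large and at least $(1-s-\eta)k$ are absent. At most $2\eta k$ are then intermediate.

**Lemma 2.** *For every $x_0$ and $\eta>0$ there is $t_1$ such that, with probability tending to 1 as $k\to\infty$, uniformly in d, all internal nodes of depth at least $t_1$ are typical.*

*Proof.* Fix $1<\lambda'<\lambda$. By the Chernoff lower-tail bound for nonnegative variables, a node with y cells passes fewer than $\lambda'y$ to a given child with probability at most $e^{-cy}$. Starting from x cells, the probability that this happens anywhere below is at most $\sum_{j\ge1}2^j\exp(-cx\lambda'^{\,j-1})$. Choose $x_1\ge x_0$ so that this is below $\eta/4$ for all $x\ge x_1$.

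By (S4), we can choose $t_1$ so that a node of that depth has $\mathbb P(X\ge x_1)>s-\eta/4$ and $\mathbb P(X=0)>1-s-\eta/4$. A barcode is then large throughout the subtree of that node with probability above $s-\eta/2$. Apply the law of large numbers at each of the $2^{t_1}$ nodes. ∎

*Variances of contrasts.* Let $Z_a$ be the total recorded count below a node a. Let $\zeta_h$ be the number of recorded descendants of one cell at height h, and put $\kappa_h=\mathbb E\zeta_h^2$. Then
$$\mathbb E\zeta_h=\rho m^h,\qquad \kappa_0=\rho,\qquad \kappa_{h+1}=m\kappa_h+F\rho^2m^{2h}.$$
Thus $\kappa_h/m^{2h}$ converges monotonically to $F\rho^2/(m(m-1))$. The ratios
$$r_h=\frac{\kappa_{h+1}}{m\kappa_h}=1+\frac{F\rho^2m^{2h-1}}{\kappa_h}$$
therefore run monotonically from $1+\rho F/m$ to m. In particular, $\inf_hr_h=r>1$. The argument of Lemma 1 shows that $\zeta_h/m^h$ is bounded in every $L^p$.

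A *block* consists of a node w at height $h+H$ and its $2^H$ descendants a at height h. Start one cell at w and consider the vector $(Z_a)$. Each coordinate has mean $\lambda^H\rho m^h$.

A node at height $h+j$ in the block, with $1\le j\le H$, defines a unit *contrast*. This vector equals $2^{-j/2}$ on one side of the node, $-2^{-j/2}$ on the other, and 0 elsewhere. The contrasts and the constant vector form an orthogonal basis. They are uncorrelated, because for any two of them some exchange of subtrees reverses one and fixes the other.

On average $\lambda^{H-j}$ cells reach the node. Each contributes an independent centered difference of variance $m\kappa_{h+j-1}$. The variance of the contrast is therefore
$$2^{-j}\lambda^{H-j}m\,\kappa_{h+j-1}=\lambda^H\kappa_h\cdot r_hr_{h+1}\cdots r_{h+j-2}, \tag{4}$$
where the product is empty for $j=1$.

Define $U_a=2\sqrt{\rho m^hZ_a/\kappa_h}$. Fix H and condition on $X_w=x\to\infty$. By the central limit theorem and the delta method, $(U_a)$ minus a constant vector is asymptotically a centered Gaussian vector G. Its covariance is the one-cell covariance divided by $\lambda^H\kappa_h$.

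The approximation is uniform in h. Indeed, the rescaled third moments are bounded, so Lyapunov's theorem applies along any sequence of pairs $(x,h)$, after passing to a subsequence on which the covariances converge.

For fixed H the covariances of G are bounded. By Eq. 4:

- sister contrasts of G have variance 1;
- all other contrasts have variance at least r;
- each coordinate has variance at least $c\lambda^H$, with c independent of h and H.

The last bound comes from the top contrast, whose variance is $\kappa_{h+H-1}/(m^{H-1}\kappa_h)\ge cm^H$.

**Lemma 3.** *Let $\mathcal M$ be the true pairing of a block and $\mathcal M'$ any other perfect matching. Let Π and Π′ be the orthogonal projections onto the spans of their within-pair differences. With $\theta=(1-1/r)/4$,*
$$\mathbb E\exp\big(\theta|\Pi G|^2-\theta|\Pi'G|^2\big)\le\beta .$$

*Proof.* Both projections annihilate constants, so we may set the variance of G in the constant direction to r. Then $G=G_0+G_1$, where $G_0$ has covariance $\Gamma=\Pi+r(I-\Pi)$, and $G_1$ is independent of $G_0$ and lies in the kernel of Π.

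Weighting the density of $G_0$ by $e^{\theta|\Pi y|^2}$ gives a multiple of a centered Gaussian density. Completing the square shows that the integral of $e^{-\theta|\Pi'(y+z)|^2}$ against this density is largest at $z=0$. We may therefore drop $G_1$. The expectation becomes
$$\Big[\det\Gamma\cdot\det\Big(\tfrac1rI+\big(1-\tfrac1r\big)\tfrac{\Pi+\Pi'}2\Big)\Big]^{-1/2}.$$

Decompose the two projections, which have equal rank, by their principal angles $\varphi_j$. Common ranges and common kernels contribute 1 to the bracket. On a plane with angle φ, the sum $\Pi+\Pi'$ has eigenvalues $1\pm\cos\varphi$. That plane contributes
$$1+\frac{(r-1)^2}{4r}\sin^2\varphi=1+(\beta^{-2}-1)\sin^2\varphi\ \ge\ \beta^{-2\sin^2\varphi}.$$
Finally, $\sum_j\sin^2\varphi_j=\operatorname{tr}\Pi-\operatorname{tr}\Pi\Pi'$. Each true pair missing from $\mathcal M'$ contributes 1/2 to this difference, and at least two pairs are missing. The sum is therefore at least 1. ∎

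### 5. Proof of Theorem 3(a)

Discard barcodes so that $k=\lceil(1+\varepsilon)(\ln n)/J\rceil$. For clusters $a,a'$ at the same height, define
$$c_L(a,a')=\sum_{\text{barcodes}}\min\{L,(U_a-U_{a'})^2\}.$$

*The procedure.* Work upward from the leaves. Call a pair *admissible* if $c_{L_1}(a,a')\le Ak$. Among admissible pairs, find a perfect matching of minimum total $c_L$, which takes polynomial time (18). Merge the matched pairs, and repeat while the clusters have depth at least $t_1+H$.

Take the remaining clades from the clustering of Theorem 2, as its clusters of the appropriate sizes. There are boundedly many such clades, so all are correct with probability tending to 1.

The constants are chosen in the order $A,L_1,H,\xi,L,x_0,\eta,t_1$, where ξ is a small tolerance. All events below are defined using the true clades, and each bound is conditional on the counts at a typical block root w. By Lemma 2, it suffices to sum these bounds.

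*Sisters are admissible.* For sisters, $(G_a-G_{a'})^2$ is twice a $\chi^2_1$ variable, so $\mathbb E\exp((G_a-G_{a'})^2/8)=\sqrt2$. For large $x_0$, each large barcode therefore contributes a factor of at most 2 to $\mathbb E\exp(c_{L_1}/8)$. Absent barcodes cost nothing. For small η, the intermediate ones cost at most k in total. Hence
$$\mathbb P(c_{L_1}>Ak)\le2^ke^{-(A-1)k/8}\le n^{-2},$$
if $(A-1)/8\ge2J+\ln2$. There are fewer than n sister pairs over all levels.

*Pairs in different blocks are not admissible.* Set $L_1=4A/s$. Let a lie in the block of w, let $a'$ lie outside it, and condition also on $U_{a'}$. Each coordinate of G has variance at least $c\lambda^H$. So for large $x_0$, a large barcode satisfies $(U_a-U_{a'})^2<L_1$ with probability at most $C\sqrt{L_1}\lambda^{-H/2}$.

For $\eta<s/2$, admissibility requires at least $sk/4$ large barcodes to satisfy this inequality. It thus has probability at most
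$$2^k\big(C\sqrt{L_1}\lambda^{-H/2}\big)^{sk/4}\le n^{-3},$$
once H is large. There are $O(n^2)$ pairs over all levels.

*The true pairing is cheapest within each block.* Fix another perfect matching $\mathcal M'$ of a block. Let Δ be one barcode's capped cost under $\mathcal M$ minus its capped cost under $\mathcal M'$. Without the cap, $\Delta=2|\Pi U|^2-2|\Pi'U|^2$.

In the Gaussian limit, capping can increase $e^{\theta\Delta/2}$ only when some pair of $\mathcal M'$ exceeds the cap. Moreover, $e^{\theta\Delta/2}\le e^{\theta|\Pi G|^2}$ always holds, and this bound is square integrable because $\theta<1/4$. By Lemma 3 and Cauchy–Schwarz, the Gaussian expectation of $e^{\theta\Delta/2}$ is at most $\beta+\xi/2$ for large L, uniformly in h.

The capped function is bounded and continuous. Hence each large barcode has $\mathbb Ee^{\theta\Delta/2}\le\beta+\xi$, once $x_0$ is large. Each intermediate barcode has $\Delta\le2^{H-1}L$. By Markov's inequality, the probability that $\mathcal M'$ costs no more than $\mathcal M$ is at most
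$$(\beta+\xi)^{(s-\eta)k}\,e^{2^HL\eta k}\le e^{-Jk/(1+\varepsilon/2)}=o(1/n),$$
for small ξ and then small η. There are O(n) blocks over all levels, and each has boundedly many matchings.

With probability tending to 1, none of these failures occurs. The matching problem then splits into blocks at every level, and the true pairing is its unique solution. ∎

### 6. Proof of Theorem 3(b)

Extra barcodes can be ignored, so we may take $k=\lfloor(1-\varepsilon)(\ln n)/J\rfloor$. Given a small $\xi>0$, fix h with $2\sqrt{r_h}/(1+r_h)>\beta-\xi$. Each node w at height $h+2$ has four descendant subtrees at height h.

Reveal all the counts $X_w$, and reveal the whole labeled tree except for the pairing of these four subtrees under each w. The unknown pairings are independent and uniform over three choices. Given the revealed information, the data under different nodes w are independent. The best conditional success probability is therefore $\prod_w(1-e_w)$, where $e_w$ is the Bayes error at w.

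Let P and Q be the laws of the leaf counts below w under two of the pairings. Then
$$e_w\ge\tfrac13\sum_y\min\{P(y),Q(y)\}.$$

For one barcode with $X_w=x$, write $P_x,Q_x$ for the two laws. They are exchanged by the involution that swaps two cousin subtrees. Define
$$\beta_R(x)=\sum_y\sqrt{P_x(y)Q_x(y)}\ \mathbf 1\{|\ln(P_x(y)/Q_x(y))|\le R\}.$$

We first compute the Gaussian counterpart of this sum. Let the true pairs of subtrees be 12 and 34. Swapping subtrees 2 and 3 permutes the contrasts inside the subtrees without changing their variances. It fixes the constant vector and the pattern $(+,-,-,+)$. It exchanges $(+,+,-,-)$ with $(+,-,+,-)$, whose variances have ratio $r_h$ by Eq. 4.

For two centered one-dimensional Gaussian densities with variance ratio $r_h$, the integral of their geometric mean is $(2\sqrt{r_h}/(1+r_h))^{1/2}$. Two directions are affected, so the full integral is $2\sqrt{r_h}/(1+r_h)$.

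Aperiodicity lets one cell produce either no recorded descendant or exactly one at any chosen leaf. Thus (S3) applies. Restricting the sum to a large bounded region in standardized coordinates, we find R and $x_0$ such that
$$\beta_R(x)\ge\beta-2\xi\qquad\text{for all }x\ge x_0 .$$
Also $\beta_R(0)=1$. For $0<x<x_0$, the term $y=0$ gives $\beta_R(x)\ge p_0^{x_0}$, where $p_0>0$ is the probability that one cell at w leaves no recorded descendant.

Now $\min\{P,Q\}=\sqrt{PQ}\,e^{-|\Lambda|/2}$, where Λ is the sum of the k individual log-likelihood ratios. Restrict each ratio to $[-R,R]$ and normalize $\sqrt{PQ}$ to a probability measure. Under this measure the ratios are independent, and the involution makes each one symmetric. Hence $\mathbb E|\Lambda|\le R\sqrt k$, and Jensen's inequality gives
$$\sum_y\min\{P,Q\}\ge e^{-R\sqrt k/2}\prod_{\text{barcodes}}\beta_R(X_w).$$

At a typical node, for small ξ, then small η, and all large d,
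$$e_w\ge\tfrac13e^{-R\sqrt k/2}(\beta-2\xi)^{(s+\eta)k}p_0^{2\eta x_0k}\ge n^{-1+\varepsilon/2}.$$
There are $n/2^{h+2}$ nodes w. By Lemma 2, the success probability is at most $o(1)+\exp(-2^{-h-2}n^{\varepsilon/2})$, which tends to 0. ∎

### 7. Proof of Theorem 4

Consider a node w at height 2, with sister pairs 12 and 34. Let $x_b$ be the count of barcode b at w. Let $\phi$ and $\phi_i$ be the vectors of barcode frequencies at w and at leaf i. The empirical normalized covariance is $\hat C_{ij}=k\,\phi_i\cdot\phi_j-1$, up to an irrelevant common factor.

Put $e_i=\phi_i-\phi$ and $V_i=\phi\cdot e_i$. Then
$$\phi_i\cdot\phi_j=\phi\cdot\phi+V_i+V_j+e_i\cdot e_j .$$
With $y_b=\phi^{(b)}-\phi\cdot\phi$, we have
$$V_i=\frac{\sum_by_bX_i^{(b)}}{\sum_bX_i^{(b)}},\qquad \sum_by_bx_b=0 .$$

Let $\mu=\lambda^{d-2}$. By (S4) and Lemma 1, the variables $x_b/\mu$ converge in law, with all moments, to W. The law of large numbers gives, in probability,
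$$\sum_bx_b\sim k\mu,\qquad \sum_by_b^2x_b\sim\frac\mu k\,\mathbb E\big[W(W-\mathbb EW^2)^2\big],\qquad \sum_b|y_b|^3x_b=O(\mu/k^2).$$
The expectation is positive because W has a density on $(0,\infty)$.

Condition on the $x_b$. The numerators of the $V_i$ are then centered sums over independent cells, with Lyapunov ratio $O((k\mu)^{-1/2})$. Each denominator is asymptotic to $\rho\lambda^2k\mu$. Hence $k^{3/2}\mu^{1/2}(V_1,\dots,V_4)$ converges to a centered Gaussian vector $(G_1,\dots,G_4)$. Its contrasts are nondegenerate by Eq. 4.

With $\nu=\rho\lambda^2$, write
$$e_i=\frac{(X_i-\nu x)+\phi\sum_b\big(\nu x_b-X_i^{(b)}\big)}{\sum_bX_i^{(b)}}.$$
The numerator has conditional mean square norm $O(\sum_bx_b)$, so $|e_i|^2=O(1/(k\mu))$ in probability. Since $k=o(\mu)$, the terms $e_i\cdot e_j$ are negligible on the scale of the $V_i$. Therefore, in probability,
$$\mathbb P\big(\hat C_{13}>\max\{\hat C_{12},\hat C_{34}\}\mid x\big)\to\pi_*:=\mathbb P(G_3>G_2,\ G_1>G_4)>0 .$$

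The $n/4$ blocks are identically distributed, and they are independent given the counts at height 2. So the fraction of blocks showing this inversion converges in probability to $\pi_*$.

In such a block, consider the first merge that involves leaf 1 or leaf 3. The pair 13 is still available and its covariance is unchanged, so that merge is neither 12 nor 34. At least one sister pair of the block is lost. The theorem follows with $c=\pi_*/8$. ∎

## References

1. C. Weinreb, A. M. Klein, Lineage reconstruction from clonal correlations. *Proc. Natl. Acad. Sci. U.S.A.*, 10.1073/pnas.2000238117 (2020).
2. E. Mossel, Phase transitions in phylogeny. *Trans. Am. Math. Soc.* **356**, 2379–2404 (2004).
3. C. Daskalakis, E. Mossel, S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture. *Probab. Theory Relat. Fields* **149**, 149–189 (2011).
4. S. Roch, A. Sly, Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Relat. Fields* **169**, 3–62 (2017).
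5. E. Mossel, S. Roch, A. Sly, Robust estimation of latent tree graphical models: Inferring hidden states with inexact parameters. arXiv:1109.4668 (2011).
6. R. Wang, R. Zhang, A. Khodaverdian, N. Yosef, Theoretical guarantees for phylogeny inference from single-cell lineage tracing. bioRxiv:10.1101/2021.11.21.469464 (2021).
7. K. An, S. Prillo, W. Wu *et al.*, Tree reconstruction guarantees from CRISPR-Cas9 lineage tracing data using Neighbor-Joining. *Genome Res.*, 10.1101/gr.280564.125 (2026).
8. P. L. Erdős, M. A. Steel, L. A. Székely, T. J. Warnow, A few logs suffice to build (almost) all trees (I). *Random Struct. Algorithms* **14**, 153–184 (1999).
9. L. L. Cavalli-Sforza, A. W. F. Edwards, Phylogenetic analysis: Models and estimation procedures. *Am. J. Hum. Genet.* **19**, 233–257 (1967).
10. N. Patterson *et al.*, Ancient admixture in human history. *Genetics* **192**, 1065–1093 (2012).
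11. P. Buneman, A note on the metric properties of trees. *J. Comb. Theory B* **17**, 48–50 (1974).
12. G. Lugosi, S. Mendelson, Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19**, 1145–1190 (2019).
13. D. Kunisky, J. Niles-Weed, Strong recovery of geometric planted matchings. arXiv:2107.05567 (2021).
14. C. E. Shannon, R. G. Gallager, E. R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels. I. *Inf. Control* **10**, 65–103 (1967).
15. V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975).
16. E. L. Rvačeva, On domains of attraction of multi-dimensional distributions. *Sel. Transl. Math. Stat. Probab.* **2**, 183–205 (1962).
17. K. B. Athreya, P. E. Ney, *Branching Processes* (Springer, 1972).
18. J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Natl. Bur. Stand.* **69B**, 125–130 (1965).
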